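# The Exact Matrix–Vector Complexity of the Rank-Restricted Soft SVD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rank-restricted soft SVD, which includes the truncated SVD, is computed for large matrices through products with vectors. We determine how many products are needed, as an explicit function of the leading singular values and with leading constant one. The formula allows arbitrary clusters and multiplicities. It is asymptotically exact, for instance, whenever the cost and the condition numbers are subpolynomial in the dimension. The lower bound holds for every adaptive randomized algorithm and comes from a determinant that turns such an algorithm into one scalar polynomial with no loss of degree. It is attained by single-vector Lanczos iteration with a small Gaussian perturbation. We also obtain the exact constant in the gap-free worst case, and we show that unperturbed Krylov methods, whatever their block structure, can miss the optimum by an unbounded factor.

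**Key words.** soft SVD, low rank approximation, Lanczos method, query complexity

**AMS subject classifications.** 65F55, 65F15, 68Q17

## 1. The Rank-Restricted Soft SVD and Its Cost

Given $X\in\mathbb R^{n\times m}$, a rank $r<p\equiv\min\{m,n\}$ and $\lambda\ge0$, the rank-restricted soft SVD (RRSS) is the problem

$$
\min_{A\in\mathbb R^{n\times r},\,B\in\mathbb R^{m\times r}}\ \frac12\|X-AB^\top\|_F^2+\frac\lambda2\left(\|A\|_F^2+\|B\|_F^2\right).\tag{1.1}
$$

If $X$ has singular triplets $(s_a,u_a,v_a)$ with $s_1\ge s_2\ge\cdots$, an optimal product $AB^\top$ is

$$
Z_*=\sum_{a\le r}(s_a-\lambda)^+u_av_a^\top .
$$

The case $\lambda=0$ is the truncated SVD. After transposing we may assume $m=p$.

Hastie et al. [7] solve (1.1) by alternating ridge regressions, each iteration of which multiplies $2r$ vectors by $X$ or $X^\top$. Panagoda, Berry and Antil [13] corrected a sign ambiguity in that method and showed that its singular subspaces converge at the rate $(s_{r+1}/s_r)^2$. They proposed comparing it with the best partial SVD methods. Here we find the cost of the best possible method.

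Fix $s_1\ge\dots\ge s_r>\mu>0$ and $0\le\lambda<s_r$. For compact $E\subset[0,\mu]$, let $\mathcal X(E)$ be the set of $n\times m$ matrices with these leading singular values and all other singular values in $E$. Write $\mathcal X=\mathcal X([0,\mu])$. When $\mu=\lambda$, this is the set of all inputs whose soft SVD has a given spectrum.

An *algorithm* accesses $X$ only through products $Xv$ and $X^\top u$, and returns $A,B$ with $r$ columns. It may be adaptive and randomized, it uses exact arithmetic, and it may know all the parameters above. It has *accuracy* $\varepsilon\in(0,\frac12]$ if, in the spectral norm,

$$
\|AB^\top-Z_*\|\le\varepsilon(s_r-\lambda).
$$

Let $q_{\rm opt}$ be the least number of products with which some algorithm has this accuracy, with probability at least $1/2$, on every $X\in\mathcal X$.

Upper bounds for such problems go back to the classical analysis of the Lanczos method [8, 14]. Musco and Musco [11] showed that block Krylov iteration gives a $(1+\varepsilon)$-optimal rank-$r$ approximation in $O(r\log p/\sqrt\varepsilon)$ products. Meyer, Musco and Musco [10] showed that one starting vector does as well, up to logarithms of the gaps between singular values, and removed the dependence on gaps by a random perturbation. Intermediate block sizes are treated in [4].

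For lower bounds, Simchowitz, El Alaoui and Recht [15] proved $\Omega(r\log p/\sqrt{\rm gap})$ on a family of deformed Wigner matrices of large dimension. Chewi et al. [5] simulated $q$ adaptive products by a block Krylov method with order $q^2$ products. Bakshi and Narayanan [2] used this simulation to prove $\Omega(\log p/\sqrt\varepsilon)$ for $r=1$. Zhang et al. [16] determined the worst-case cost of Schatten-norm approximation up to polylogarithmic factors. These lower bounds concern worst-case spectra and leave at least a constant factor open.

### 1.1. Proposed Algorithm

The idea of perturbing the matrix and then using one starting vector is due to [10]. Attaining the exact constant depends on the form and size of the perturbation. We use $\eta W$, where

$$
W=(\Xi+\Xi^\top)/\sqrt{2p}
$$

and $\Xi$ is a $p\times p$ standard Gaussian matrix. This moves the leading subspace by about $\eta$ and splits repeated singular values by about $\eta/\sqrt p$.

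> **Algorithm 1: Perturbed Lanczos soft SVD**
>
> **Inputs:** $X$, $r$, $\lambda$, a depth $d$ and a perturbation size $\eta\ge0$.
>
> **Outputs:** An $n\times r$ matrix $A$ and an $m\times r$ matrix $B$.
>
> 1. Draw a standard Gaussian $\gamma\in\mathbb R^p$ and set $y_0=\gamma/|\gamma|$.
> 2. For $j=0,\dots,d-1$, orthonormalize $X^\top(Xy_j)+\eta Wy_j$ against $y_0,\dots,y_j$ to obtain $y_{j+1}$. Stop early if the remainder is zero.
> 3. With $Y=[y_0,\dots,y_d]$, find the leading $r$ singular triplets $\hat U,\hat S,\hat V$ of $XY$.
> 4. Return $A=\hat U\sqrt{(\hat S-\lambda I)^+}$ and $B=Y\hat V\sqrt{(\hat S-\lambda I)^+}$.

The algorithm uses at most $2d+1$ products, and it never needs to form $W$. The components of $Wy_j$ along $y_0,\dots,y_{j-1}$ are known by symmetry, and the remaining components are fresh Gaussians.

### 1.2. Overview

Define

$$
g_a=\operatorname{arccosh}\frac{s_a}{\mu},\qquad G_{ac}=\log\frac{\sinh(g_a+g_c)}{\sinh|g_a-g_c|},\qquad L=\log\frac{\sqrt p}{\varepsilon},
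$$

where $G_{ac}=\infty$ if $s_a=s_c$, and set

$$
\boxed{\,Q=\max_{a\le r}\ \frac1{g_a}\sum_{c=1}^r\min\{G_{ac},L\}\,}\tag{1.2}
$$

Let $\kappa=s_1/\min\{\mu,\ s_r-\mu,\ s_r-\lambda\}$. Our main result, Theorem 4.1, is that

$$
q_{\rm opt}=\left(1+O\!\left(\frac{\log(Q\kappa)}{L}\right)\right)Q,
$$

provided that $p/Q^2$ and $L/\log(Q\kappa)$ exceed absolute constants. Informally, each product amplifies $v_a$ by $e^{g_a}$ relative to the tail. A total amplification of $e^L$ is needed, and every other leading singular value requires a further factor $e^{\min\{G_{ac},L\}}$.

Section 2 analyzes Algorithm 1, and Section 3 reduces an arbitrary algorithm to one polynomial. Section 4 combines them to prove the formula and three further results:

- When the leading singular values are not extremely close, ordinary Lanczos iteration is optimal for every tail set $E$ containing an interval, up to a polynomial factor in the accuracy (Theorem 4.2).
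- With no gap assumption, error $\varepsilon\lambda$ costs $(1+o(1))\,r\log p/(2\operatorname{arccosh}(1+\varepsilon))$ products (Theorem 4.3).
- Every unperturbed Krylov method loses a factor of at least $\frac12\log r$ on some spectra (Theorem 4.4).

In the proofs we scale so that $\mu=1$ unless stated otherwise. The letters $C,C_0,K_0$ denote absolute constants, and $K\ge K_0$ is a parameter with $\ell=\log K$. Numerical inequalities are asserted for $K_0$ sufficiently large. We repeatedly use the identity

$$
e^{-G_{ac}}=\frac{|s_a^2-s_c^2|}{\sinh^2(g_a+g_c)}.\tag{1.3}
$$

## 2. Convergence of the Singular Vectors

We first show that it is enough for the span of $Y$ to nearly contain the leading right singular vectors. For a function with $\varphi(0)=0$, let $\varphi(X)$ be obtained by applying $\varphi$ to the singular values of $X$. Then

$$
\|\varphi(X)-\varphi(X')\|_F\le\operatorname{Lip}(\varphi)\,\|X-X'\|_F .
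$$

This is the standard inequality for symmetric matrices [3], applied to the odd extension of $\varphi$ and the symmetric dilations of $X$ and $X'$.

**Lemma 2.1.** *Let $\Pi$ be the orthogonal projection onto a subspace $\mathcal K$, let $k\le r$, and suppose that*

$$
\Delta\equiv\Big(3\sum_{a\le k}s_a^2\,|(I-\Pi)v_a|^2\Big)^{1/2}<1 .
$$

*If $\varphi$ vanishes on $[0,s_{k+1}]$, then $\|\varphi(X\Pi)-\varphi(X)\|_F\le\operatorname{Lip}(\varphi)\Delta$. If $k=r$ and $\Delta\le1/(2\kappa)$, then the rank-$r$ soft SVD of $X\Pi$ is within $2\kappa\Delta$ of $Z_*$ in the Frobenius norm.*

*Proof.* Let $\mathcal V=\operatorname{span}(v_1,\dots,v_k)$. Then $\mathcal K$ is the orthogonal sum of the $k$-dimensional space $\Pi\mathcal V$ and $\mathcal K\cap\mathcal V^\perp$. Let $\Pi'$ project onto $\mathcal V\oplus(\mathcal K\cap\mathcal V^\perp)$. We have

$$
(\Pi'-\Pi)v_a=(I-\Pi)v_a\quad(a\le k),\qquad\|\Pi-\Pi'\|_F^2=2\sum_{a\le k}|(I-\Pi)v_a|^2 .
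$$

Splitting $X$ after its $k$-th singular triplet gives $\|X(\Pi-\Pi')\|_F\le\Delta$. The matrix $X\Pi'$ retains the first $k$ triplets of $X$, and its other singular values are at most $s_{k+1}$. Hence $\varphi(X\Pi')=\varphi(X)$, which proves the first claim.

For the second claim, let $\varphi$ vanish on $[0,1]$, equal $(s-\lambda)^+$ for $s\ge(1+s_r)/2$, and be linear in between. Then $\operatorname{Lip}(\varphi)\le2\kappa$ and $\varphi(X)=Z_*$. The $r$-th singular value of $X\Pi$ is at least $s_r-\Delta\ge(1+s_r)/2$, and the next one is at most $1$. Thus $\varphi(X\Pi)$ is the rank-$r$ soft SVD of $X\Pi$. ∎

Next we construct a polynomial that isolates one leading singular value. It is the Faber polynomial part of a monomial times a Blaschke product. For the classical role of such potential-theoretic constructions in Krylov methods, see [9].

**Lemma 2.2.** *Let $\hat g_1,\dots,\hat g_r>0$ be distinct, with $\sinh^2\hat g_c\ge1/K$, and define $\hat G_{ac}$ from them as in Section 1.2. Let $d\le K$ and*

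$$
\theta_a=\exp\Big(-2d\hat g_a+\sum_{c\ne a}\hat G_{ac}\Big).
$$

*There is a real polynomial $P_a$ of degree at most $d$ such that $|P_a|\le K\theta_a$ on $[0,1]$ and $|P_a(\cosh^2\hat g_c)-\delta_{ac}|\le K\theta_a$ for every $c$.*

*Proof.* Put $\zeta_c=e^{2\hat g_c}$, and let $F$ be the multiple of

$$
\zeta^d\prod_{c\ne a}\frac{\zeta-\zeta_c}{\zeta_c\zeta-1}
$$

with $F(\zeta_a)=1$. Then $F(\zeta_c)=\delta_{ac}$, and $|F|=\theta_a$ on the unit circle. On $|\zeta|\ge1$ we can therefore expand $F=\sum_{j\le d}F_j\zeta^j$ with real coefficients and $\sum F_j^2=\theta_a^2$. Define

$$
P_a(t)=F_0+\sum_{j=1}^dF_j(\zeta^j+\zeta^{-j}),\qquad 2t-1=\tfrac12(\zeta+\zeta^{-1}).
$$

The interval $[0,1]$ corresponds to $|\zeta|=1$, where $|P_a|\le2\sqrt{d+1}\,\theta_a$. The point $\cosh^2\hat g_c$ corresponds to $\zeta_c$, where

$$
|P_a-F|=\Big|\sum_{j\ge1}(F_j-F_{-j})\zeta_c^{-j}\Big|\le\frac{\sqrt2\,\theta_a}{\sqrt{\zeta_c^2-1}}\le\sqrt{2K}\,\theta_a .\qquad∎
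$$

### 2.1. Perturbation of the Singular Values

For the rest of this section assume that

$$
K\ge\max\{r,\ 1/(s_r-1)\},\qquad0<\varepsilon\le1,\qquad\eta=\varepsilon K^{-10}.
$$

Set $\omega=K\eta$ and $\sigma=\eta/\sqrt p=K^{-10}e^{-L}$. Let $H=X^\top X+\eta W$ have eigenvalues $\alpha_1\ge\alpha_2\ge\cdots$ and eigenvectors $\hat v_c$.

We need the perturbation to open every gap to about $\sigma$ while barely shrinking the larger gaps. The second half of the next proof follows the resolvent approach to level spacing in [1, 12]. We apply it only to the leading coordinates, so that no power of $p$ is lost.

**Lemma 2.3.** *With probability at least $1-C/K$, we have $\|\eta W\|\le\omega$ and, for all distinct $a,c\le r$,*

$$
|s_a^2-s_c^2|\le(1+1/K)|\alpha_a-\alpha_c|+6K^2\sigma,\tag{2.1}
$$

$$
|\alpha_a-\alpha_c|\ge\tfrac12K^{-6}\sigma.\tag{2.2}
$$

*Proof.* By orthogonal invariance we may take $X^\top X$ diagonal. Since $\mathbb E\|W\|\le3$, the norm bound follows from Markov's inequality. Each $\alpha_c$ is a $\sqrt2\sigma$-Lipschitz function of $\Xi$, so its variance is at most $2\sigma^2$. With probability at least $1-2/K$, every $\alpha_c$ with $c\le r$ therefore lies strictly within $K\sigma$ of its mean $\bar\alpha_c$.

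*Proof of (2.1).* Partition $H$ and $W$ after the first $r$ coordinates. Condition on $W_{22}$, with $\|W_{22}\|\le K$. For $t\ge1+1/K$ put

$$
R(t)=(t-H_{22})^{-1},\qquad\rho(t)=p^{-1}\operatorname{tr}R(t).
$$

Then $\|R(t)\|\le2K$ and $|\rho'(t)|\le4K^2$. The rows of $W_{12}$ are independent $N(0,I/p)$ vectors, so

$$
\mathbb E\|W_{12}R(t)W_{21}-\rho(t)I\|_F^2\le8r^2K^2/p .
$$

Also $\mathbb E\|\eta W_{11}\|_F^2\le2r^2\sigma^2$. Consider the Schur complement

$$
H_{11}-tI+\eta^2W_{12}R(t)W_{21}.
$$

With probability $1-C/K$, at all $2r$ points $t=\bar\alpha_c\pm K\sigma$ it is within $2K^2\sigma$ of $\operatorname{diag}(s_1^2,\dots,s_r^2)-(t-\eta^2\rho(t))I$.

The number of positive eigenvalues of the Schur complement equals the number of eigenvalues of $H$ above $t$. That number is at least $c$ at $t=\bar\alpha_c-K\sigma$ and less than $c$ at $t=\bar\alpha_c+K\sigma$. Weyl's inequality now gives

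$$
|s_c^2-\alpha_c+\eta^2\rho(\alpha_c)|\le3K^2\sigma .
$$

Subtracting these estimates for $a$ and $c$ proves (2.1).

*Proof of (2.2).* Put $h=K^{-6}\sigma$. Cover the $r$ windows $[\bar\alpha_c-K\sigma,\bar\alpha_c+K\sigma]$ by a deterministic grid of spacing $h$, with at most $3K^2\sigma/h$ points. If (2.2) fails, two leading eigenvalues lie within $h$ of one grid point $t$.

The corresponding eigenvectors have norm at most $K\omega$ outside the first $r$ coordinates. By the Cauchy–Binet formula, there is a pair $T\subset\{1,\dots,r\}$ on which they form a $2\times2$ matrix with squared least singular value at least $1/(2r^2)$. Thus the block $\mathsf R=[(H-t-\mathrm ih)^{-1}]_{TT}$ satisfies

$$
\operatorname{Im}\mathsf R\succeq(4hr^2)^{-1}I,\qquad\text{and hence}\qquad\|\mathsf R^{-1}\|\le4hr^2 .
$$

By the Schur complement formula, $\mathsf R^{-1}$ is $\eta W_{TT}$ plus a matrix independent of $W_{TT}$. The three independent entries of $\eta W_{TT}$ have variance at least $\sigma^2$. So for fixed $t$ and $T$, the last inequality has probability at most $(4hr^2/\sigma)^3$. A union bound over $t$ and $T$ gives $CK^{10}(h/\sigma)^2=C/K^2$. ∎

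To combine these lemmas, define for $c\ne a$

$$
\Gamma_{ac}=\begin{cases}G_{ac}+2/K,&G_{ac}\le L,\\ L+17\ell+4g_a,&G_{ac}>L.\end{cases}
$$

**Theorem 2.4.** *Let $k\le r$ satisfy $s_k-s_{k+1}\ge1/K$. Suppose that $d\le K$ and*

$$
2dg_a\ge L+12\ell+g_a+\sum_{c\le r,\ c\ne a}\Gamma_{ac}\qquad\text{for all }a\le k.\tag{2.3}
$$

*Then, with probability at least $1-C/K$, the space $\mathcal K=\operatorname{range}(Y)$ of Algorithm 1 has $\Delta\le\varepsilon K^{-4}$ in Lemma 2.1.*

*Proof.* Work on the event of Lemma 2.3. The space $\mathcal K$ is also the Krylov space of $\hat H=(H+\omega I)/(1+2\omega)$. The trailing eigenvalues of $\hat H$ lie in $[0,1]$. Write the leading ones as

$$
\cosh^2\hat g_c\in[s_c^2/(1+2\omega),\ s_c^2].
$$

Then $\sinh^2\hat g_c\ge1/K$ and $0\le g_c-\hat g_c\le K\omega$. By (1.3),

$$
\hat G_{ac}\le\log\frac{(1+2\omega)\sinh^2(g_a+g_c)}{|\alpha_a-\alpha_c|}.
$$

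We check that $\hat G_{ac}\le\Gamma_{ac}$ in three cases.

- If $G_{ac}\le L$, then (1.3) gives $|s_a^2-s_c^2|\ge8K^9\sigma$, and (2.1) yields $\hat G_{ac}\le G_{ac}+2/K$.
- If $G_{ac}>L$ and $s_c\le2s_a$, then $g_c\le g_a+\log4$, and (2.2) yields $\hat G_{ac}\le L+17\ell+4g_a$.
- If $G_{ac}>L$ and $s_c>2s_a$, then $|\alpha_a-\alpha_c|\ge s_c^2/2$, so $\hat G_{ac}\le2g_a+1$.

Condition (2.3) now implies $\theta_a\le e^{-L}K^{-11}/s_a$ for $a\le k$. With probability $1-C/K$, the independent starting vector has $|\gamma|\le\sqrt{Kp}$ and $|\gamma\cdot\hat v_a|\ge K^{-2}$ for all $a\le r$. The vector $P_a(\hat H)\gamma/(\gamma\cdot\hat v_a)$ lies in $\mathcal K$, so Lemma 2.2 gives

$$
s_a|(I-\Pi)\hat v_a|\le s_aK^4\sqrt p\,\theta_a\le\varepsilon K^{-7}\qquad(a\le k).
$$

Finally, expand $v_a$ in the basis $\hat v_c$. For $c\le k$ we have $s_a|v_a\cdot\hat v_c|\le|X\hat v_c|\le2s_c$. Since $|(H-s_a^2)v_a|\le\omega$, the part with $c>k$ has norm at most $\omega/(s_a^2-s_{k+1}^2-\omega)\le2K\omega/s_a$. Therefore

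$$
s_a|(I-\Pi)v_a|\le2k\varepsilon K^{-7}+2K\omega\le\varepsilon K^{-5},
$$

and the bound on $\Delta$ follows. ∎

## 3. Reduction of an Arbitrary Algorithm to One Polynomial

For lower bounds we may take $n=m=p$, since a square matrix can be padded with zero rows.

Call an output *$\tau$-aligned* if its row and column spaces have dimension $r$, and their principal angles with the corresponding leading singular subspaces have tangents at most $\tau$. Accuracy $\varepsilon\le\frac12$ implies $2\varepsilon$-alignment. Indeed, a unit vector in the leading right subspace equals $Z_*^\top u$ with $|u|\le1/(s_r-\lambda)$, so it is within $\varepsilon$ of $BA^\top u$. The same argument applies on the left.

Throughout this section the algorithm uses $q$ products, $E$ contains an interval of length $1/K$, and

$$
K\ge\max\{q,\ r,\ s_1,\ 1/(s_r-1)\},\qquad p\ge C_0(q+r)^2,\qquad\delta\equiv K^9\tau/\sqrt p\le1 .
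$$

Choose $t_0,\dots,t_q\in E$ to maximize the modulus of their Vandermonde determinant. Their Lagrange polynomials are then bounded by $1$ on $E$. Let $D$ be diagonal, with first entries $s_1,\dots,s_r$ and remaining entries taken from the $t_j$, each repeated at least $M=\lfloor(p-r)/(q+1)\rfloor$ times.

Let $b=q+2r$, and let $\gamma_1,\dots,\gamma_b\in\mathbb R^p$ be independent standard Gaussian vectors. Denote the rows of $[\gamma_1,\dots,\gamma_b]$ by $h_i\in\mathbb R^b$. A vector polynomial $f\in\mathbb R[x]^b$ represents the vector

$$
[f]=\sum_jf_j(D)\gamma_j,\qquad\text{with coordinates}\qquad[f]_i=h_i\cdot f(D_{ii}).
$$

The first $r$ coordinates are its *head* and the others are its *tail*.

**Lemma 3.1.** *With probability at least $0.99$, both of the following hold.*

1. *$\sum_{c\le r}|h_c|^2\le K^3$.*
2. *Every $f$ of degree at most $q$ for which $[f]$ has tail norm at most $\tau$ satisfies $\max_E|f|\le\delta_0\equiv K^2\tau/\sqrt p$.*

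*Proof.* The first statement fails with probability at most $3/K$, by Markov's inequality.

An $M\times b$ Gaussian matrix has least singular value at least $\sqrt M-\sqrt b-t$, except with probability $e^{-t^2/2}$ [6]. Here $M\ge p/(4q+4)\ge C_0(q+r)/4$. For large $C_0$, the $q+1$ blocks of rows belonging to the nodes thus all have least singular value at least $\sqrt M/2$, except with probability $(q+1)e^{-M/32}<0.005$. On this event $|f(t_j)|\le2\tau/\sqrt M$ at every node, and Lagrange interpolation gives the second statement. ∎

The next lemma is a two-sided version of the simulation idea of [5]. We keep track of the $q$-dimensional space of queries, instead of enlarging it to a full block Krylov space.

**Lemma 3.2.** *Let $X=UDV^\top$, with $U,V$ independent Haar orthogonal matrices. A run of the algorithm can be coupled with $\gamma_1,\dots,\gamma_b$ so that there are subspaces $\mathcal F_R,\mathcal F_L,\mathcal Q\subset\mathbb R[x]^b$ and a diagonal sign matrix $J$ with the following properties, where $\mathcal F=\mathcal F_R+\mathcal F_L$.*

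1. *$\operatorname{range}(V^\top B)\subset[\mathcal F_R]$ and $\operatorname{range}(U^\top A)\subset[\mathcal F_L]$.*
2. *$f(-x)=Jf(x)$ on $\mathcal F_R$, and $f(-x)=-Jf(x)$ on $\mathcal F_L$.*
3. *$\mathcal Q\subset\mathcal F$, $\dim\mathcal Q\le q$, and all degrees in $\mathcal F$ are at most $q$.*
4. *$(f(x)-f(t))/(x-t)\in\mathcal Q$ for every $f\in\mathcal F$ and $t\in\mathbb R$.*

*Proof.* Fix the algorithm's random seed, and sample $U$ and $V$ only where they are needed. At each stage $V$ has been revealed on a subspace $\mathcal R$, and $U$ on a subspace $\mathcal L$. Conditionally on the past, they are independent and uniform subject to these restrictions. We maintain $\mathcal R\subset[\mathcal F_R]$ and $\mathcal L\subset[\mathcal F_L]$.

Suppose the $j$-th product is $Xv$, and let $v'$ be the component of $v$ orthogonal to $V\mathcal R$. Then $V^\top v'$ has a uniform direction in $\mathcal R^\perp$, which we generate by projecting $\gamma_j$ onto $\mathcal R^\perp$. After adding the constant polynomial $e_j$ to $\mathcal F_R$, we have $V^\top v=[f]$ for some $f\in\mathcal F_R$. Add $f$ to $\mathcal Q$ and $xf$ to $\mathcal F_L$, and set $J_{jj}=1$. Reveal the answer $U[xf]$ using independent randomness.

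A product with $X^\top$ is handled symmetrically, with $J_{jj}=-1$. At the end, evaluate $V^\top B$ and $U^\top A$ in the same way. This adds only the last $2r$ constant polynomials.

Properties 1–3 follow by induction, and $\mathcal F=\mathbb R^b\oplus x\mathcal Q$. Since $\mathcal Q\subset\mathcal F$, the space $\mathbb R^b\oplus(x-t)\mathcal Q$ is contained in $\mathcal F$. It has the same dimension as $\mathcal F$, so the two are equal. This is property 4. ∎

List the $2r$ numbers $\pm s_c$, with multiplicity, as $x_1,\dots,x_{2r}$.

**Lemma 3.3.** *Suppose that, on every matrix in $\mathcal X(E)$, the output is $\tau$-aligned with probability greater than $0.01$. Then there is a $2r\times2r$ matrix polynomial*

$$
\Phi(x)=\mathsf C(I-xN)^{-1}\mathsf F,
$$

*with $N$ nilpotent of size at most $q$, such that:*

1. *the $i$-th row of $\Phi(x_i)$ is $e_i^\top$ for every $i$;*
2. *every column of $\Phi(x)$ has norm at most $\delta$ on $E\cup(-E)$.*

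*Proof.* Fix an outcome of the coupling on which the output is aligned and the conclusions of Lemma 3.1 hold. For each $c\le r$, alignment provides $f_c^R\in\mathcal F_R$ and $f_c^L\in\mathcal F_L$ representing vectors with head $e_c$ and tail norm at most $\tau$. They are bounded by $\delta_0$ on $E$, and by parity also on $-E$.

Associate with the node $s_c$ the vector $h_c$ and the polynomial $(f_c^R+f_c^L)/2$. Associate with $-s_c$ the vector $Jh_c$ and the polynomial $(f_c^R-f_c^L)/2$. Index these vectors and polynomials as $w_i$ and $f^{(i)}$. By parity,

$$
w_i\cdot f^{(j)}(x_i)=\delta_{ij},\qquad\sum_i|w_i|^2\le2K^3 .
$$

We now move the interpolants into $\mathcal Q$. Let $t$ be the midpoint of an interval in $E$ of length $1/K$, and put

$$
\tilde f^{(j)}(x)=\frac{f^{(j)}(x)-f^{(j)}(t)}{x-t}\in\mathcal Q .
$$

On that interval, Markov's inequality for derivatives of polynomials gives $|\tilde f^{(j)}|\le2q^2K\delta_0$. On the rest of $E\cup(-E)$ we have $|\tilde f^{(j)}|\le4K\delta_0$. Both bounds are at most $2K^3\delta_0$.

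The matrix with entries

$$
T_{ij}=(x_i-t)\,w_i\cdot\tilde f^{(j)}(x_i)=\delta_{ij}-w_i\cdot f^{(j)}(t)
$$

is within $2K^2\delta_0\le\frac12$ of the identity. Hence the polynomials

$$
\phi_j=(x_j-t)\sum_l\tilde f^{(l)}(T^{-1})_{lj}\in\mathcal Q
$$

satisfy $w_i\cdot\phi_j(x_i)=\delta_{ij}$, and $|\phi_j|\le K^5\delta_0$ on $E\cup(-E)$. Set $\Phi_{ij}(x)=w_i\cdot\phi_j(x)$. Its columns have norm at most $K^7\delta_0=\delta$ on that set.

Finally, $N:f\mapsto(f-f(0))/x$ is a nilpotent operator on $\mathcal Q$, and $f(x)=\sum_jx^j(N^jf)(0)$. The stated form of $\Phi$ follows with $\mathsf Fe_j=\phi_j$ and $\mathsf Cf=(w_i\cdot f(0))_i$. ∎

A $2r\times2r$ determinant with entries of degree $q$ could have degree $2rq$. The form of $\Phi$ brings this down to $q$, by the argument used for McMillan degree in linear systems theory. This is why the reduction loses nothing.

**Theorem 3.4.** *Under the hypothesis of Lemma 3.3, for each real $z\notin\{x_i\}$ the polynomial*

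$$
\chi_z(x)=\det\left(I-(x-z)\,\Phi(x)\,\Lambda_z^{-1}\right),\qquad\Lambda_z=\operatorname{diag}(x_i-z),
$$

*has degree at most $q$, satisfies $\chi_z(z)=1$, and is divisible by $\prod_c(x^2-s_c^2)$. If $E=[0,1]$, then for every $a\le r$,*

$$
e^{-qg_a}\le\prod_{c=1}^r\left(e^{-G_{ac}}+K^{13}\tau/\sqrt p\right).\tag{3.1}
$$

*Proof.* Since $\det(I-xN)=1$, Sylvester's determinant identity gives

$$
\chi_z(x)=\det\left(I-xN-(x-z)\,\mathsf F\Lambda_z^{-1}\mathsf C\right).
$$

This matrix is affine in $x$ and has size at most $q$, which proves the degree bound. The value at $z$ is immediate. In the matrix defining $\chi_z$, row $i$ vanishes at $x_i$ and is therefore divisible by $x-x_i$. This proves divisibility, including multiplicities.

Now let $E=[0,1]$ and $z=\cosh g\le s_1+1$ with $g>0$. Hadamard's inequality gives

$$
\max_{[-1,1]}|\chi_z|\le\prod_i\left(1+\frac{3K\delta}{|x_i-z|}\right).
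$$

As in the Bernstein–Walsh inequality, consider

$$
\chi_z\!\left(\frac{\zeta+\zeta^{-1}}2\right)\zeta^{-q}\prod_c\frac{e^{2g_c}\zeta^2-1}{\zeta^2-e^{2g_c}} .
$$

This function is analytic on $|\zeta|\ge1$, including at infinity, and has modulus $|\chi_z|$ on the unit circle. The maximum principle at $\zeta=e^g$, together with (1.3), yields

$$
e^{-qg}\le\prod_c\frac{(|z-s_c|+3K\delta)(z+s_c+3K\delta)}{\sinh^2(g+g_c)} .
$$

Let $z\to s_a$. Each numerator is then at most $|s_a^2-s_c^2|+15K^2\delta$, and each denominator is at least $8/K$. This gives (3.1). ∎

## 4. Effect of the Spectrum on the Cost

We can now match the two bounds.

**Theorem 4.1.** *Let $K\ge\max\{K_0,Q,\kappa\}$. Suppose that $L\ge62\log K$ and $p\ge C_0Q^2$. Then*

$$
\left(1-\frac{17\log K}{L}\right)Q\ \le\ q_{\rm opt}\ \le\ \left(1+\frac{31\log K}{L}\right)Q .
$$

*The upper bound is attained by Algorithm 1 with $\eta=\varepsilon K^{-10}\mu^2$. It succeeds with probability at least $0.99$ on every $X\in\mathcal X$, even when the error is measured in the Frobenius norm. An algorithm that uses fewer products than the lower bound succeeds with probability at most $0.01$ on some $X\in\mathcal X$.*

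*Proof.* We have $g_a\le\log(2\kappa)\le2\ell$, so $Q\ge L/(2\ell)$. Also $\min\{G_{rc},L\}\ge2g_r$ for every $c$, so $Q\ge2r$.

*Upper bound.* The term $c=a$ in (1.2) equals $L$, and $\Gamma_{ac}\le L+25\ell$ when $G_{ac}>L$. The right side of (2.3) is therefore at most

$$
\left(1+\frac{25\ell}{L}\right)\sum_c\min\{G_{ac},L\}.
$$

Thus (2.3) holds with $k=r$ and $d=\lceil(1+25\ell/L)Q/2\rceil\le K$. Theorem 2.4 and Lemma 2.1 bound the Frobenius error by $2\varepsilon K^{-3}\le\varepsilon(s_r-\lambda)$. The number of products is at most $(1+25\ell/L)Q+3$, and $3\le6Q\ell/L$.

*Lower bound.* Suppose that $q\le Q$ products succeed with probability greater than $0.01$ on every $X\in\mathcal X$. Apply (3.1) with $\tau=2\varepsilon$ to obtain

$$
qg_a\ge\sum_c-\log\left(e^{-G_{ac}}+e^{-L+14\ell}\right).
$$

A term with $G_{ac}\le L-15\ell$ is at least $G_{ac}-1/K$. Every other term is at least $L-16\ell$. Since $r\le K$ and $\sum_c\min\{G_{ac},L\}\ge L$, it follows that

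$$
qg_a\ge\left(1-\frac{17\ell}{L}\right)\sum_c\min\{G_{ac},L\}.
$$

Dividing by $g_a$ and maximizing over $a$ completes the proof. ∎

The upper bound holds at every larger depth, because the space $\mathcal K$ only grows. The iteration itself uses no spectral information beyond the rough scale $\eta$.

For a fixed spectrum and fixed $\varepsilon$, let $\nu_a$ be the multiplicity of $s_a$. As $p\to\infty$, the theorem becomes

$$
q_{\rm opt}=(1+o(1))\,\frac{\log p}{2}\,\max_a\frac{\nu_a}{\operatorname{arccosh}(s_a/\mu)} .\tag{4.1}
$$

The cost is a maximum over the distinct singular values. All the others are obtained at no extra cost to leading order.

If the tail occupies only part of $[0,\mu]$, faster convergence is possible. The next result shows that the Lanczos method exploits such structure as well as any algorithm designed for it.

**Theorem 4.2.** *Let $K\ge\max\{K_0,q,r,\kappa\}$, $p\ge C_0(q+r)^2$ and $\varepsilon\le K^{-18}$. Suppose that $E$ contains an interval of length $\mu/K$ and that*

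$$
s_a-s_{a+1}\ge\mu K^{12}\varepsilon/\sqrt p\qquad(a<r).
$$

*Suppose some algorithm with $q$ products has accuracy $\varepsilon$, with probability at least $1/2$, on every $X\in\mathcal X(E)$. Then Algorithm 1, with $\eta=0$ and at most $q$ products, has accuracy $K^{17}\varepsilon$, with probability at least $0.99$, on every $X\in\mathcal X(E)$.*

*Proof.* Take $\Phi$ from Lemma 3.3 with $\tau=2\varepsilon$, and order the nodes so that $x_a=s_a$ for $a\le r$. Let $\psi(x)$ be the determinant whose $a$-th column is $\Phi(x)e_a$ and whose other columns are

$$
e_j-\frac{x-x_a}{x_j-x_a}\,\Phi(x)e_j .
$$

Then $-(x-x_a)\psi(x)=\lim_{z\to x_a}(x_a-z)\chi_z(x)$, so $\deg\psi\le q-1$ by Theorem 3.4. We have $\psi(x_a)=1$. For $i\ne a$, row $i$ vanishes at $x_i$, so $\psi(x_i)=0$. On $E\cup(-E)$, Hadamard's inequality and the gap assumption give

$$
|\psi|\le\delta(1+4K^{-2})^{2r}\le2\delta .
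$$

Define $P(x^2)=\psi(x)+\psi(-x)$. Then $P$ has degree at most $d=\lfloor(q-1)/2\rfloor$ and satisfies $P(s_c^2)=\delta_{ac}$. Moreover $|P|\le4\delta$ at all trailing eigenvalues of $X^\top X$.

As in Theorem 2.4, the vector $P(X^\top X)\gamma/(\gamma\cdot v_a)$ lies in the Krylov space. With probability $1-C/K$ it is within $8K^{11.5}\varepsilon$ of $v_a$, simultaneously for all $a\le r$. Hence $\Delta\le K^{14}\varepsilon$, and Lemma 2.1 gives the stated accuracy. ∎

We next drop all assumptions on gaps. In this setting the natural error scale is $\lambda$.

**Theorem 4.3.** *Let $\lambda>0$ and $0<\varepsilon\le1$, and let $p\to\infty$ with $\log(r/\varepsilon)=o(\log p)$. Consider all $X$ with $s_{r+1}\le\lambda$. The number of products necessary and sufficient to return, with probability at least $1/2$, a matrix $Z$ of rank at most $r$ with $\|Z-Z_*\|\le\varepsilon\lambda$ is*

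$$
(1+o(1))\,\frac{r\log p}{2\operatorname{arccosh}(1+\varepsilon)} .
$$

*The same holds for the low-rank approximation guarantee $\|X-Z\|\le(1+\varepsilon)\lambda$.*

*Proof.* Scale so that $\lambda=1$, and put $\beta=1/\log p$ and $K=r\varepsilon^{-1}\log^2p$. Since $\|X-Z_*\|\le1$, the first guarantee implies the second. It is therefore enough to prove the lower bound for the second and the upper bound for the first.

*Lower bound.* Take $\mu=1$ and $s_1=\dots=s_r=1+(1+\beta)\varepsilon$. If $\|X-Z\|\le1+\varepsilon$, the principal angles on both sides have sines at most $(1+\varepsilon)/s_r$. Their tangents are then at most $\sqrt{3/(\beta\varepsilon)}\le K$. For $q\le K$, inequality (3.1) gives $qg_r\ge r\log(\sqrt p/K^{14})$, which is the claimed bound.

*Upper bound.* Let $\varphi$ vanish up to $1+(1-\beta)\varepsilon$, equal $s-1$ from $1+(1-\beta/2)\varepsilon$ onward, and be linear in between. Then

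$$
\operatorname{Lip}(\varphi)\le K,\qquad\|\varphi(X)-Z_*\|\le(1-\beta/2)\varepsilon .
$$

Run Algorithm 1 with $\eta=\varepsilon K^{-10}$, and return $Z=\varphi(XYY^\top)$, which has rank at most $r$.

At most $r$ singular values exceed $1$. So each of the intervals

$$
(1,\ 1+\beta\varepsilon)\qquad\text{and}\qquad(1+(1-2\beta)\varepsilon,\ 1+(1-\beta)\varepsilon)
$$

contains an open subinterval of length $\beta\varepsilon/(r+1)$ that is free of singular values. Let $\mu$ be the left endpoint of the first subinterval. Let $r'$ and $k$ count the singular values above the first and second subintervals, respectively.

If $k=0$, then $Z=\varphi(X)=0$. Otherwise apply Theorem 2.4 to $X/\mu$, with $r'$ in place of $r$ and $\varepsilon/\mu^2$ in place of $\varepsilon$. For $a\le k$ we have $g_a\ge(1-4\beta)\operatorname{arccosh}(1+\varepsilon)$, and (2.3) holds once

$$
2d\ge r(L+17\ell)/g_a+4r .
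$$

Here $L=(\frac12+o(1))\log p$, so the claimed number of products suffices, and $d\le K$. Lemma 2.1 gives $\|Z-\varphi(X)\|_F\le\varepsilon K^{-3}\le\beta\varepsilon/2$, as required. ∎

Finally, we ask whether block methods can replace the perturbation. By a *Krylov method* with $q$ products we mean one of the following form.

- It draws at most $q$ independent Gaussian starting vectors.
- Each product extends one chain $\gamma,X\gamma,X^\top X\gamma,\dots$ or $\gamma,X^\top\gamma,XX^\top\gamma,\dots$. The chain may be chosen adaptively.
- The row space of the output lies in the span of the right vectors of these chains.

Up to changes of basis, this covers block Lanczos iteration, subspace iteration, and the RRSS iterations of [7, 13].

**Theorem 4.4.** *Fix the leading spectrum, $\mu$, $\lambda$ and $\varepsilon$, and let $p\to\infty$. Suppose a Krylov method has accuracy $\varepsilon$, with probability at least $1/2$, on every $X\in\mathcal X$. Then it needs at least*

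$$
(1-o(1))\,\frac{\log p}{2}\sum_{i=1}^{\max_a\nu_a}\ \max_{a:\ \nu_a\ge i}\frac1{g_a}
$$

*products. For arbitrarily large $r$ there are spectra for which this exceeds $\frac12(\log r)\,q_{\rm opt}$.*

*Proof.* We may assume $q\le K\equiv L^2$. Take $X=D$, $E=[0,1]$ and $\tau=2\varepsilon$, and use the $\gamma_j$ as starting vectors. Fix a successful outcome on which the conclusions of Lemma 3.1 hold.

Fix $a$, and let $t$ be the number of products in the $\nu_a$-th longest chain, with $t=0$ if there is no such chain. Choose a unit vector $y$, supported on the coordinates of the singular value $s_a$, that is orthogonal to the starting vectors of the $\nu_a-1$ longest chains.

By alignment, the span of the chains contains a vector $[f]$ with head $y$ and tail norm at most $\tau$. Each component $f_j$ is even or odd, and its degree is at most the length of chain $j$. By Lemma 3.1, $|f|\le\delta_0$ on $[-1,1]$. A polynomial of degree $t$ grows by a factor of at most $e^{tg_a}$ from $[-1,1]$ to $s_a$. The longest chains contribute nothing to $y\cdot[f]$, so

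$$
1=y\cdot[f]=\sum_j(y\cdot\gamma_j)f_j(s_a)\le K^{3/2}\delta_0\,e^{tg_a}.
$$

Thus $t\ge(L-4\ell)/g_a$. Summing the resulting lower bounds on the ordered chain lengths proves the first claim.

For the second claim, give the singular value $\mu\cosh j$ multiplicity $j$, for $j=1,\dots,k$. Then $r=k(k+1)/2$. By (4.1), $q_{\rm opt}\sim\frac12\log p$. The Krylov bound is larger by the factor $\sum_{j\le k}1/j>\frac12\log r$. ∎

The same proof shows that a method with $r$ chains of equal length needs at least $(1-o(1))\,rL/g_r$ products. When the leading singular values are fixed and distinct, the RRSS iteration is therefore asymptotically at least a factor $r$ from optimal. Polynomial acceleration of that iteration cannot remove this factor.

## 5. Conclusions and Future Work

Formula (1.2) gives the matrix–vector complexity of the rank-restricted soft SVD, and hence of the truncated SVD, with its exact leading constant. Single-vector Lanczos iteration is optimal until the relative gaps between leading singular values fall to about $\varepsilon/\sqrt p$. Below that scale a Gaussian perturbation restores optimality, while on some spectra no arrangement of unperturbed Krylov chains does.

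The results have three limitations. First, the lower bound requires $p$ to be at least of order $Q^2$, so the exact cost in smaller dimensions remains open. Second, Algorithm 1 stores order $Q$ vectors, whereas the RRSS iteration stores order $r$. We do not know whether (1.2) can be attained with the smaller memory. Third, we count the products needed to reach an accuracy in exact arithmetic. Certifying that accuracy without prior spectral information, and attaining it in floating point, are separate problems.
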